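\documentclass[journal]{IEEEtran}
\usepackage{latexsym,amsmath,amsfonts}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\begin{document}

\title{A Combinatorial Classification of Optimal Cluster Consensus Rates under Switching among Finitely Many Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when, and how fast, any protocol can bring the agents of a cluster into agreement. The network switches arbitrarily within a finite set of stochastic matrices with positive diagonals. Each agent sees its own row and hears its neighbors, memory and messages are unrestricted, and outputs must lie in the range of the initial values. No symmetry or inter-cluster common influence is assumed. We prove that the optimal worst-case disagreement falls into exactly one of five regimes: it stays bounded away from zero, lies between two inverse polynomials, lies between two stretched exponentials, decays exponentially, or vanishes in finite time. All five occur, whereas global consensus has only three. The regime is decided in polynomial time by testing four nested partitions of the matrix set for common roots of cluster-spanning trees. A further partition decides whether the outputs can also be made to converge uniformly. The five regimes persist when the clustering switches together with the matrix.
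\end{abstract}

\section{Introduction}

In a cluster consensus problem the agents of a network are divided into groups, and agreement is required only inside each group \cite{YW}. The discrete-time theory is mostly about the iteration
\begin{equation}
x(t)=P(t)x(t-1),\label{lin}
\end{equation}
where the $P(t)$ are stochastic matrices. Han, Lu and Chen \cite{HLC} obtained sufficient conditions from cluster-spanning trees and from a constraint on the weights called inter-cluster common influence. Shang \cite{Sh} extended the avoiding sets condition of Blondel and Olshevsky \cite{BO} to a necessary and sufficient condition. It assumes self-loops, common influence, and either undirected graphs with weights bounded below or doubly stochastic weights. He showed that cluster-spanning trees are then necessary, and he asked for efficient decision procedures and for a treatment of clusterings that change over time.

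These results concern one update rule. They do not say which networks permit cluster consensus, or what speed the best protocol attains. For global consensus both questions are well understood. Charron-Bost, F\"ugger and Nowak \cite{CFN} proved that approximate consensus is solvable under arbitrary switching exactly when every graph has a spanning tree, and that averaging then solves it at an exponential rate. Coulouma, Godard and Peters \cite{CGP} characterized exact consensus, and Paz \emph{et al.} \cite{PRSSW} gave an explicit decision procedure. F\"ugger, Nowak and Schwarz \cite{FNS} showed that no algorithm converges faster than exponentially unless exact consensus is solvable. Global consensus is thus impossible, exponential, or achievable in finite time. Recent work on graphs without spanning trees \cite{FN} studies convergence to a subspace, with no prescribed clusters.

We answer both questions for clusters, for every finite set of matrices with positive diagonals and for protocols with unrestricted memory and messages. Cluster-spanning trees turn out to be insufficient for \emph{every} protocol. What matters is whether their roots can be chosen to be constant on the blocks of a certain partition of the matrix set. Four nested partitions separate five regimes of optimal disagreement (Theorem 1). Two regimes, polynomial and stretched exponential, have no counterpart in global consensus. In these two, no finite-dimensional time-invariant linear protocol drives the worst-case disagreement to zero, although other protocols do (Corollary 1). We also characterize uniform convergence of the outputs (Theorem 2) and treat switching clusterings (Corollary 2). All the tests run in polynomial time.

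Several tools are borrowed. The link between approximate agreement and chains of indistinguishable executions is classical \cite{HS}. Our coarsest partition adapts the $\beta$-classes of \cite{CGP}, and deleting rounds from a chain comes from \cite{PRSSW}. The gap above polynomial growth adapts the Tower of Hanoi arguments of Szegedy \cite{Sz} and of Chen and Shen \cite{CS}. The exponential bound uses a coupling run backward in time, in the spirit of \cite{PW}.

\section{Preliminaries}

Let $V=\{1,\dots,n\}$ be divided into clusters $\cC_1,\dots,\cC_K$. Throughout, $\cP$ is a set of $m<\infty$ stochastic $n\times n$ matrices with positive diagonals. The graph $G(P)$ has an edge $(i,j)$ if $p_{ij}>0$, and we then say that $i$ listens to $j$. For $S\subseteq V$, let $N_P(S)\supseteq S$ be its set of out-neighbors, and let $R_P(S)$ be the set of vertices reachable from $S$. Write $P\equiv_SQ$ if the rows of $P$ and $Q$ indexed by $S$ coincide.

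\head{Definition 1.} The agents start with values $x(0)\in[0,1]^n$. In round $t$ an arbitrary $P(t)\in\cP$ is chosen. Agent $i$ learns the $i$th row of $P(t)$, receives a message from each agent it listens to, and produces an output
$$y_i(t)\in[\min\nolimits_jx_j(0),\ \max\nolimits_jx_j(0)].$$
A \emph{protocol} is any deterministic rule for messages and outputs. It may use $\cP$, the clustering, the time and the identities of the agents.

\head{Remark 1.} The iteration (\ref{lin}) is one such protocol. A set of digraphs with self-loops is covered by giving equal weights to all neighbors. Our basic requirement is that $y_i(t)-y_j(t)\to0$ within each cluster, which \cite{HLC} calls intra-cluster synchronization. The definition in \cite{Sh} also requires the outputs to converge. We return to this in Theorem 2.

\medskip
We record the first $t$ rounds as the word $w=w_1\cdots w_t=P(t)\cdots P(1)$, so the latest round comes first. For a nonempty $O\subseteq V$ put
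\begin{equation}
S_1=O,\qquad S_{s+1}=N_{w_s}(S_s).\label{sets}
\end{equation}
The \emph{view} of $O$ consists of the rows of $w_s$ indexed by $S_s$, for $1\le s\le t$, and the values $x_j(0)$ with $j\in S_{t+1}$. By induction on $t$, whatever agent $i$ knows is a function of the view of $\{i\}$. It learns this whole view if all agents forward all they know. A protocol is therefore just a map from views to outputs, and different clusters and times can be treated separately.

\head{Definition 2.} Fix a nonempty family $\cO$ of nonempty subsets of $V$, called \emph{observers}. Each observer $O$ outputs a function $y_O(t)$ of its view, in the range of the initial values. The \emph{optimal disagreement} is
$$\varepsilon(t)=\inf_{\text{protocols}}\ \sup_{x(0),\,w\in\cP^t}\ \max_{O,O'\in\cO}|y_O(t)-y_{O'}(t)|.$$
The cluster $\cC_k$ corresponds to $\cO=\{\{i\}:i\in\cC_k\}$. Other families will be needed in the proofs and for switching clusterings.

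\head{Definition 3.} For nonempty $\Delta,\Lambda\subseteq\cP$ let
\begin{align*}
\cR(\Delta)&=\{R_P(O):P\in\Delta,\ O\in\cO\},\\
\cR(\Delta,\Lambda)&=\{R_Q(S):Q\in\Lambda,\ S\in\cR(\Delta)\}.
\end{align*}
A \emph{common root} of $\Delta$ is a vertex lying in every member of $\cR(\Delta)$. Given a family $\cF$ of subsets of $V$, two matrices are \emph{$\cF$-linked} if $P\equiv_SQ$ for some $S\in\cF$. The terms \emph{$\cF$-connected} and \emph{$\cF$-component}, for a set of matrices, refer to the graph of links between its members.

\medskip
For a cluster $\cC_k$, a common root of $\Delta$ is a vertex that is the root of a cluster-spanning tree for $\cC_k$ in every $G(P)$ with $P\in\Delta$. Note that each member of $\cR(\Delta,\Lambda)$ contains a member of $\cR(\Delta)$ and a member of $\cR(\Lambda)$.

Write $w\sim_Ow'$ if $w_s\equiv_{S_s}w'_s$ for all $s$. Both words then generate the same sets (\ref{sets}), so $\sim_O$ is an equivalence relation. Two words are \emph{adjacent} if $w\sim_Ow'$ for some $O\in\cO$. Let $P^t$ denote the word with $t$ letters $P$. Let $d_t(P,Q)\in[0,\infty]$ be the distance from $P^t$ to $Q^t$ in the graph of adjacent words, and put
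$$\delta_t(\Delta)=1+\max_{P,Q\in\Delta}d_t(P,Q).$$
A position $s$ is \emph{quiet} for $O$ in $w$ if $S_{s+1}=S_s$.

\head{Lemma 1.} {\itshape
\begin{itemize}
\item[(a)] The relation $\sim_O$ is preserved by deleting the same positions from both words, and by appending the same word on the right. Hence $d_t$ is nondecreasing in $t$. If a word at distance $d$ from $P^t$ contains $Q$ at least $t'$ times, then $d_{t'}(P,Q)\le d$.
\item[(b)] Fewer than $n$ positions are not quiet. If $s$ is quiet, then $S_{s'}\supseteq R_{w_s}(O)$ for all $s'\ge s$.
\item[(c)] If $P\in\Delta$, $S\in\cR(\Delta)$ and $u\sim_Su'$, then $P^Nu$ and $P^Nu'$ are at distance at most $2\delta_N(\Delta)-1$.
\item[(d)] If $\Gamma$ is $\cR(\Gamma)$-connected, then $\delta_t(\Gamma)\le(2m)^t$.
\item[(e)] If $\Lambda$ is $\cR(\Delta,\Lambda)$-connected and $Q,Q'\in\Lambda$, then $Q^M$ and $Q'^M$ are joined by fewer than $(2m)^M$ steps of the form $u\sim_Su'$ with $S\in\cR(\Delta)$.
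\end{itemize}}

\head{Proof.} The sets (\ref{sets}) increase with $s$, and deleting positions can only shrink them. This gives (a) and (b).

For (c), let $S=R_{P'}(O)$ with $P'\in\Delta$. Then $P'^Nu\sim_OP'^Nu'$. By (a), passing from $P^Nu$ to $P'^Nu$, or from $P'^Nu'$ to $P^Nu'$, takes at most $\delta_N(\Delta)-1$ steps.

For (d), let $P,Q\in\Gamma$. At most $m-1$ applications of (c) lead from $P^tP$ to $P^tQ$, and at most $\delta_t(\Gamma)-1$ further steps lead to $Q^tQ$. Thus $\delta_{t+1}(\Gamma)\le2m\,\delta_t(\Gamma)$, while $\delta_0(\Gamma)=1$.

Item (e) is (d) for the family of observers $\cR(\Delta)$. $\Box$

\section{Cluster Consensus Analysis}

\subsection{Equivalence Lemma}

We first reduce the optimization over all protocols to distances between constant words. Let
$$D(t)=\min\{\delta_t(\Gamma):\Gamma\subseteq\cP\text{ has no common root}\},$$
with $D(t)=\infty$ if there is no such $\Gamma$.

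\head{Lemma 2.} {\itshape We have $\varepsilon(t)\ge1/(nD(t))$. If $t'=\lfloor t/m^2\rfloor\ge n$ and $D(t')>3$, then
$$\varepsilon(t)\le\frac{2n}{D(t')-3}.$$
In particular, $\varepsilon(t)=0$ if $t'\ge n$ and $D(t')=\infty$.}

\head{Proof.} \emph{Lower bound.} Let $\Gamma$ have no common root, and consider a protocol with worst-case disagreement $\eta$ at time $t$. For each $j\in V$ choose $P_j\in\Gamma$ and $O_j\in\cO$ with $j\notin R_{P_j}(O_j)$. Let $x^j$ have ones in its first $j$ entries and zeros elsewhere.

On the word $P_j^t$, the observer $O_j$ gives the same output for the inputs $x^{j-1}$ and $x^j$. Now keep the input $x^j$ and follow a shortest path from $P_j^t$ to $P_{j+1}^t$. Across each edge some observer keeps its output, and at each word we may change the observer at a cost of at most $\eta$. So the output of $O_j$ on $P_j^t$ is within $\delta_t(\Gamma)\eta$ of that of $O_{j+1}$ on $P_{j+1}^t$. All outputs are $0$ for $x^0$ and $1$ for $x^n$. Hence $1\le n\delta_t(\Gamma)\eta$.

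\emph{Upper bound.} Let $Z_j$ be the set of words in which $j\notin S_{t+1}$ for some observer, and let $\phi_j(w)$ be the distance from $w$ to $Z_j$.

Suppose that $\phi_j(w)=\infty$ for some $j$. This is a property of the connected component of $w$, which every observer knows. Every observer also sees $x_j(0)$. All of them output $x_j(0)$ for the least such $j$.

Otherwise choose, for each $j$, a word $z^j\in Z_j$ nearest to $w$. Some letter $P$ occupies at least $t/m$ positions of $w$. At least $t'$ of these positions carry one letter $Q_j$ in $z^j$, so $d_{t'}(P,Q_j)\le\phi_j(w)$ by Lemma 1(a). Since $t'\ge n$, one of these positions is quiet for the observer $O$ that misses $j$ in $z^j$. Thus $j\notin R_{Q_j}(O)$. The set $\{Q_1,\dots,Q_n\}$ therefore has no common root, and
$$D(t')\le1+2\max_j\phi_j(w).$$
In particular, this case does not arise if $D(t')=\infty$.

The observer $O$ computes $\psi_j=\min\{\phi_j(w'):w'\sim_Ow\}$, which lies between $\phi_j(w)-1$ and $\phi_j(w)$. It outputs $y=\sum_j\psi_jx_j(0)/\sum_j\psi_j$. This is a function of its view, because $\psi_j=0$ when $j\notin S_{t+1}$. If another observer has weights $\psi'_j$ and output $y'$, then
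$$|y-y'|=\frac{|\sum_j(\psi_j-\psi'_j)(x_j(0)-y')|}{\sum_j\psi_j}\le\frac{2n}{D(t')-3}.\quad\Box$$

\subsection{Four Partitions}

\head{Definition 4.} For $\Gamma\subseteq\cP$, the partition $\mu(\Gamma)$ of $\Gamma$ is built from singletons as follows. Whenever there are a block $\Delta$ and an $\cR(\Delta,\Lambda)$-connected set $\Lambda\subseteq\Gamma$ that meets several blocks, merge the blocks that $\Lambda$ meets.

The partitions $\Pi_1,\dots,\Pi_4$ of $\cP$ are obtained by applying the following rules for as long as they cause a change.
\begin{itemize}
\item[$\Pi_1$:] Start from singletons. If $P$ is $\cR(\{P\})$-linked to $Q$, merge their blocks.
\item[$\Pi_2$:] Start from singletons. If a member of a block $\Delta$ is $\cR(\Delta)$-linked to $Q$, merge $\Delta$ with the block of $Q$.
\item[$\Pi_3$:] Start from $\{\cP\}$. Replace a block $\Gamma$ by the blocks of $\mu(\Gamma)$.
\item[$\Pi_4$:] Start from $\{\cP\}$. Replace a block $\Gamma$ by its $\cR(\Gamma)$-components.
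\end{itemize}

\head{Remark 2.} A merge that is available stays available when blocks grow, so the order of the operations is immaterial. Each process makes at most $m-1$ changes.

To search for $\Lambda$ given $\Delta$, start from $\Gamma$ and repeatedly replace a piece $\Lambda$ by its $\cR(\Delta,\Lambda)$-components. The final pieces are $\cR(\Delta,\Lambda)$-connected, and every set with this property lies inside one of them. All the families involved have at most $m^2|\cO|$ members. Hence the partitions and the common roots of their blocks are computed with a number of graph searches and row comparisons polynomial in $m$, $n$ and $|\cO|$.

\medskip
The next lemma is the core of the paper. It shows that each partition marks a gap in the growth of $d_t$.

\head{Lemma 3.} {\itshape There are $c,C>0$, depending on $\cP$ and $\cO$, such that the following bounds hold for all large $t$. Here $\Delta$ is any block of $\Pi_\ell$, and $P,Q$ lie in different blocks of $\Pi_\ell$.}
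$$
\begin{array}{c|c|c}
\ell&\delta_t(\Delta)\text{ is at most}&d_t(P,Q)\text{ is at least}\\ \hline
1&m&t/n\\
2&(4t)^{m-1}&\exp(ct^{1/m})\\
3&\exp(Ct^{1-1/m})&\exp(ct)\\
4&(2m)^t&\infty
\end{array}
$$
{\itshape Consequently $\Pi_\ell$ refines $\Pi_{\ell+1}$ for $\ell=1,2,3$.}

\head{Proof.} The last assertion follows by comparing consecutive rows. We take the rows in the order 1, 4, 2, 3.

\medskip\noindent\emph{Row 1.} If $P\equiv_SQ$ with $S=R_P(O)$, then $P^t\sim_OQ^t$. This gives the upper bound, for all $t$.

If $w\sim_Ow'$ and $s$ is quiet, then $w_s$ is $\cR(\{w_s\})$-linked to $w'_s$. Thus
\begin{equation}
\begin{array}{c}\text{one step changes the block of the letter,}\\ \text{in $\Pi_1$ or in $\Pi_2$, at fewer than $n$ positions.}\end{array}\label{few}
\end{equation}
All $t$ positions must change block, so $d_t(P,Q)\ge t/n$.

\medskip\noindent\emph{Row 4.} The upper bound is Lemma 1(d). For the lower bound we show that each block $\Gamma$ arising in the construction has two properties. No $\cR(\Gamma)$-link leaves $\Gamma$, and $d_{t_0}(P,Q)=\infty$ for some $t_0\ge1$ and all $P\in\Gamma$, $Q\notin\Gamma$. Both are trivial for $\cP$.

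Assume them for $\Gamma$, and let $\Gamma'$ be an $\cR(\Gamma)$-component of $\Gamma$. No $\cR(\Gamma)$-link leaves $\Gamma'$, and so no $\cR(\Gamma')$-link does. Let $P\in\Gamma'$ and $t>mt_0+n$. By Lemma 1(a), a word connected to $P^t$ has fewer than $mt_0$ letters outside $\Gamma$. For every observer, it therefore has a quiet position before the last one that carries a letter of $\Gamma$. By Lemma 1(b), each step changes the last letter along an $\cR(\Gamma)$-link. The last letter thus stays in $\Gamma'$, which proves the second property.

\medskip\noindent\emph{Row 2, upper bound.} Suppose that all current blocks have $\delta_t\le\delta$, and that $P\in\Delta$ is $\cR(\Delta)$-linked to $Q$. Turn $P^t$ into $Q^t$ one letter at a time, starting from the right. By Lemma 1(c), each letter costs at most $2\delta-1$ steps. The merged block has
$$\delta_t\le1+2(\delta-1)+t(2\delta-1)\le4t\delta,$$
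and there are at most $m-1$ merges.

\medskip\noindent\emph{Row 2, lower bound.} Call the blocks of $\Pi_2$ \emph{pegs}. A position lies on the peg that contains its letter, and it \emph{moves} when that peg changes. The following blocking rule holds:
\begin{equation}
\begin{array}{c}\text{if $n$ positions smaller than $s$ lie on a peg $\Delta$,}\\ \text{then $s$ can neither enter nor leave $\Delta$.}\end{array}\label{block}
\end{equation}
Indeed, in a step $w\sim_Ow'$ one of these $n$ positions is quiet. Hence $w_s$ and $w'_s$ are $\cR(\Delta)$-linked, and no such link leaves $\Delta$.

Let $g_q(k)$ be the least length of a path, on words of any length, for which there are $k$ positions that each move at least once and that together use at most $q$ pegs. It is nondecreasing in $k$, and $g_q(1)\ge1$. Also $g_2(2n)=\infty$, because the last of $2n$ positions on two pegs is always blocked. We claim that for $q\ge3$
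\begin{equation}
g_q\bigl(k+2l+(q+1)n\bigr)\ge\min\{2g_q(k),\,g_{q-1}(l)\}.\label{rec}
\end{equation}

Call the last $2l+n$ of the given positions \emph{late} and the other $k+qn$ \emph{early}. Cut the path at the first moment when at least $l$ late positions have moved. By (\ref{few}), fewer than $l+n$ have moved by then. So at least $l$ late positions move in each of the two parts. If at least $k$ early positions move in each part, the length is at least $2g_q(k)$. Otherwise, in one part more than $qn$ early positions stay put, and $n$ of them share a peg. By (\ref{block}), the late positions that move in this part never lie on that peg during it. This part then has length at least $g_{q-1}(l)$, which proves (\ref{rec}).

Put $A=(m+1)n+3$ and fix $r\ge1$. If $q\le m$ and $g_{q-1}(l)\ge2^r$, then $r$ applications of (\ref{rec}), starting from $k=1$, give $g_q(Arl)\ge2^r$. By induction on $q$,
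\begin{equation}
g_m\bigl(2n(Ar)^{m-2}\bigr)\ge2^r\qquad(m\ge2).\label{hanoi}
\end{equation}
Since $d_t(P,Q)\ge g_m(t)$, the bound follows.

\medskip\noindent\emph{Row 3, upper bound.} Let $\Gamma$ be a block of $\Pi_3$. Then $\mu(\Gamma)=\{\Gamma\}$, and this is reached by $r\le m-1$ merges. We may assume $r\ge1$. Let $h_j(t)$ be the maximum of $\delta_t$ over the blocks after $j$ merges. Thus $h_0=1$, and $h:=h_r$ is $\delta_t(\Gamma)$. Every link used in a merge is an $\cR(\Gamma)$-link, so Lemma 1(d) gives $h(t)\le e^{bt}$ with $b=\ln(4m)$.

Suppose that the $j$th merge uses $\Delta$ and $\Lambda$. Take $P\in\Delta$, $Q,Q'\in\Lambda$ and $1\le M\le t$, and follow the route
$$Q^t\ \to\ P^{t-M}Q^M\ \to\ P^{t-M}Q'^M\ \to\ Q'^t.$$
The first and last legs take at most $h(t-M)-1$ steps each. By Lemma 1(c) and (e), the middle leg takes at most $2((2m)^M-1)h_{j-1}(t)$ steps. Each member of the merged block is within $h_{j-1}(t)-1$ of $\Lambda$. Therefore
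$$h_j(t)\le2h(t-M)+e^{bM}h_{j-1}(t).$$
Use this with $M=M_j$, and put $T_j=M_{j+1}+\dots+M_r$, so that $T_r=0$. For $t\ge T_0$ we obtain
\begin{equation}
h(t)\le\sum_{j=1}^r2e^{bT_j}h(t-M_j)+e^{bT_0}.\label{unroll}
\end{equation}
Given $\lambda\in(0,1]$, choose $M_r,\dots,M_1$ in turn by
$$M_j=\lceil(bT_j+\ln(4r))/\lambda\rceil.$$
Then $T_0=O(\lambda^{-r})$ and $\sum_j2e^{bT_j-\lambda M_j}\le1/2$. The bound $h(t)\le2e^{bT_0+\lambda t}$ holds for $t\le T_0$, and (\ref{unroll}) extends it to all $t$ by induction. Taking $\lambda=t^{-1/(r+1)}$ gives $h(t)\le\exp(Ct^{r/(r+1)})$, and $r/(r+1)\le1-1/m$.

\medskip\noindent\emph{Row 3, lower bound.} We show that each block $\Gamma$ arising in the construction has the following properties.
\begin{itemize}
\item[(A)] Every $\cR(\Gamma,\Lambda)$-connected set $\Lambda\subseteq\cP$ that meets $\Gamma$ is contained in $\Gamma$.
\item[(B)] For some $c>0$ and all large $t$, we have $d_t(P,Q)\ge e^{ct}$ whenever $P\in\Gamma$ and $Q\notin\Gamma$.
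\end{itemize}
Both are trivial for $\cP$. Assume them for $\Gamma$. In the rest of the proof, ``block'' means a block of $\mu(\Gamma)$. Since no further merge is possible, (A) implies:
\begin{itemize}
\item[($*$)] If $\Delta$ is a block and $\Lambda\subseteq\cP$ is $\cR(\Delta,\Lambda)$-connected and meets $\Gamma$, then $\Lambda$ lies in one block.
\end{itemize}
This gives (A) for every block. To prove (B), we let the observers agree on a block with high probability, using shared random bits.

\emph{Step 1: families of sets.} Let $\langle\cF\rangle$ be the family of all supersets in $V$ of members of $\cF$. For a nonempty family $\cF=\langle\cF\rangle$, let $[P]_\cF$ be the $\cF$-component of $P$ in $\cP$, and put
$$\cF\cdot P=\langle\{N_Q(S):Q\in[P]_\cF,\ S\in\cF\}\rangle\subseteq\cF.$$
Call $\cF$ \emph{admissible} if $\cF\subseteq\langle\cR(\Delta)\rangle$ for some block $\Delta$, or if $\cF=\langle\{S\}\rangle$ for a set $S$ containing an observer. In the second case $\cF\cdot P=\langle\{N_P(S)\}\rangle$. So $\cF\cdot P$ is admissible whenever $\cF$ is.

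We claim that if $\cF$ is admissible, $P$ lies in the block $\Delta'$, and $\cF\cdot P=\cF$, then
\begin{equation}
[P]_\cF\subseteq\Delta'\quad\text{and}\quad\cF\subseteq\langle\cR(\Delta')\rangle.\label{fixed}
\end{equation}
If $\cF=\langle\{S\}\rangle$, then $N_P(S)=S$, and so $\cF\subseteq\langle\cR(\Delta')\rangle$. In either case, therefore, $\cF\subseteq\langle\cR(\Delta)\rangle$ for some block $\Delta$.

Put $\Lambda=[P]_\cF$. A minimal member $S$ of $\cF=\cF\cdot P$ contains $N_Q(S')$ for some $Q\in\Lambda$ and $S'\in\cF$. Minimality forces $S'=S=N_Q(S)$. It follows that $\cF\subseteq\langle\cR(\Delta,\Lambda)\rangle$. Hence $\Lambda$ is $\cR(\Delta,\Lambda)$-connected, and ($*$) gives $\Lambda\subseteq\Delta'$. Finally $\cF\subseteq\langle\cR(\Lambda)\rangle\subseteq\langle\cR(\Delta')\rangle$, which proves (\ref{fixed}).

\emph{Step 2: a random process.} A state is an admissible family, possibly labelled by a block. The \emph{run} of $O$ on $w$ starts from $\langle\{O\}\rangle$ with no label. It reads $w_1,w_2,\dots$ together with independent fair bits $\xi_1,\xi_2,\dots$. Let $\cF$ be the family just before position $s$.
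\begin{itemize}
\item If $w_s\in\Gamma$, $\cF\cdot w_s=\cF$ and $\xi_s=1$, the state is \emph{reset} to $\langle\cR(\Delta')\rangle$ with label $\Delta'$, where $\Delta'$ is the block of $w_s$.
\item Otherwise $\cF$ is replaced by $\cF\cdot w_s$, and the label is unchanged.
\end{itemize}
By (\ref{fixed}), the new family always contains $\cF\cdot w_s$. By induction, the family just before position $s$ contains the set $S_s$ of (\ref{sets}), and the final family contains $S_{t+1}$. Again by (\ref{fixed}), the transition depends on $w_s$ only through $[w_s]_\cF$. Consequently, if $w\sim_Ow'$, then for the same bits the runs of $O$ on $w$ and on $w'$ coincide.

\emph{Step 3: coupling.} Run the process from two arbitrary states, on the same word and with the same bits. Put $L=2^{n+1}$ and $\theta=1-2^{-L}$. Consider a segment of the word that contains $L$ letters of $\Gamma$.

Without resets, each of the two families can shrink at most $2^n-1$ times. So at one of these $L$ letters neither would shrink. With conditional probability at least $2^{-L}$, the bit is $1$ there and $0$ at the earlier letters of $\Gamma$ in the segment. Both runs are then reset to the same labelled state, and they agree from there on. If the word has at least $k$ letters in $\Gamma$, it follows that
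\begin{equation}
\Pr[\text{the runs end in the same labelled state}]\ge1-\theta^{\lfloor k/L\rfloor}.\label{couple}
\end{equation}

\emph{Step 4: conclusion.} Let $P,Q\in\Gamma$ lie in different blocks, and let $P^t=w^0,\dots,w^d=Q^t$ be a path with $w^{i-1}\sim_{O_i}w^i$. Choose $O_0,O_{d+1}\in\cO$ arbitrarily.

Suppose that some $w^i$ has fewer than $t/2$ letters in $\Gamma$. Lemma 1(a) gives $d\ge d_{\lfloor t/(2m)\rfloor}(P,Q')$ for some $Q'\notin\Gamma$, and this is exponentially large by (B).

Otherwise apply (\ref{couple}) to the runs of $O_i$ and $O_{i+1}$ on $w^i$, for $0\le i\le d$, all with the same bits. If all $d+1$ events occurred, Step 2 would carry one label from $P^t$ to $Q^t$. This is impossible, since the only label available on $P^t$ is the block of $P$, and similarly for $Q^t$. Hence $(d+1)\theta^{\lfloor t/(2L)\rfloor}\ge1$. Together with (B) for $\Gamma$, this proves (B) for every block. $\Box$

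\subsection{Common Root Condition}

Call a partition \emph{rooted} if each of its blocks has a common root. A refinement of a rooted partition is rooted.

\head{Theorem 1.} {\itshape Let $\cP$ be a set of $m<\infty$ stochastic $n\times n$ matrices with positive diagonals, and let $\cO$ be a cluster or any family of observers. Exactly one of the following cases holds, for some $c,C>0$ and all large $t$.
\begin{itemize}
\item[(i)] $\Pi_1$ is not rooted, and $\varepsilon(t)\ge1/(mn)$.
\item[(ii)] $\Pi_1$ is rooted, $\Pi_2$ is not, and
$$ct^{-(m-1)}\le\varepsilon(t)\le2n/t.$$
\item[(iii)] $\Pi_2$ is rooted, $\Pi_3$ is not, and
$$\exp(-Ct^{1-1/m})\le\varepsilon(t)\le\exp(-ct^{1/m}).$$
\item[(iv)] $\Pi_3$ is rooted, $\Pi_4$ is not, and
$$e^{-Ct}\le\varepsilon(t)\le e^{-ct}.$$
\item[(v)] $\Pi_4$ is rooted, and $\varepsilon(t)=0$.
\end{itemize}
The case that holds can be determined in polynomial time. Moreover, some protocol makes the disagreement tend to zero in every execution if and only if $\Pi_1$ is rooted.}

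\head{Theorem 2.} {\itshape Under the same assumptions, there is a protocol whose outputs converge to a common limit, uniformly over all initial states and switching sequences, if and only if $\mu(\cP)$ is rooted. In that case the convergence can be made exponential.}

\head{Remark 3.} The solvability condition has a simple reading. For each cluster, one must be able to choose a root of a cluster-spanning tree in every $G(P)$, with the same choice for $P$ and $Q$ whenever some member of the cluster cannot tell the static network $P$ from the static network $Q$.

\head{Remark 4.} For $K=1$ only cases (i), (iv) and (v) occur, by \cite{CFN}. Under the assumptions of \cite{Sh}, reachability in each $G(P)$ is symmetric. Then either some graph has no cluster-spanning tree for the cluster, which is case (i), or every vertex of the cluster is a common root of $\cP$, which is case (v). The new regimes thus need both several clusters and directed links.

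\medskip
The following examples supply the remaining cases. In each of them every agent listens to itself, weights are equal, and a \emph{source} listens to nobody else. Each source forms a cluster of its own.

\head{Example 1.} (Cluster-spanning trees do not suffice.) Take the cluster $\{1,2\}$ and sources $a,b$. Let $(X;Y)$ be the matrix in which agent 1 listens to $X$ and agent 2 to $Y$. Put
$$P_1=(a;ab),\quad P_2=(ab;ab),\quad P_3=(ab;b).$$
All three graphs have cluster-spanning trees. However, $P_1\equiv P_2$ on $R_{P_1}(\{2\})$ and $P_3\equiv P_2$ on $R_{P_3}(\{1\})$, so $\Pi_1$ has one block. The only root for $P_1$ is $a$, and the only root for $P_3$ is $b$. This is case (i).

\head{Example 2.} (Rate $1/t$ and forced oscillation.) With the same agents, put
$$P'=(a;a),\ \ P=(a;1b),\ \ Q=(b;1b),\ \ Q'=(b;b).$$
The blocks of $\Pi_1$ are $\{P',P\}$ and $\{Q,Q'\}$, with roots $a$ and $b$. The set $\cP$ has no common root. We have $P\equiv Q$ on $R_{P'}(\{2\})$ and on $R_{Q'}(\{2\})$, so Lemma 1(c) gives $d_t(P,Q)\le3t$. This is case (ii), and Lemma 2 shows that $\varepsilon(t)=\Theta(1/t)$.

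Here agreement is incompatible with convergence. Take $x_1(0)=x_a(0)=0$ and $x_2(0)=x_b(0)=1$, and any protocol whose disagreement tends to zero in every execution. Let $u$ be a word in $P$ and $Q$. Repeatedly changing the leftmost $Q$ to $P$, as in Lemma 1(c), joins $P^Nu$ to $P^{N+|u|}$. The path has bounded length, and its words have the form $P^Nv$ or $P'^Nv$ with $v$ independent of $N$. Agent 1 outputs $0$ on $P^{N+|u|}$. So the outputs tend to $0$ when $P$ is repeated after any history $u$. In the same way they tend to $1$ when $Q$ is repeated. Long alternating runs of $P$ and $Q$ make them oscillate forever.

\head{Example 3.} (The Tower of Hanoi.) Take $m\ge3$ sources $a_1,\dots,a_m$, and a cluster with one agent for each two-element set $e\subset\{1,\dots,m\}$. In $P_h$, agent $e$ listens to everybody if $h\in e$, and to $a_h$ otherwise.

Agent $e$ can identify every letter of a word except the first one whose index lies in $e$. At that position it cannot tell the two indices apart. Regard position $s$ as the $s$th smallest disk, and the index of $w_s$ as its peg. A step then moves the smallest disk on two given pegs from one of them to the other. So the graph of adjacent words is exactly that of the Tower of Hanoi with $t$ disks and $m$ pegs.

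Each $\{P_h\}$ has the root $a_h$, and no two matrices have a common root. Thus $D(t)-1$ is the least number of moves that transfers a tower. For $m=3$ this number is $2^t-1$, which is case (iv). For fixed $m\ge4$ it is $\exp(\Theta(t^{1/(m-2)}))$ \cite{FS,Sz,CS}. Lemma 2 then gives case (iii), with
$$\varepsilon(t)=\exp\bigl(-\Theta(t^{1/(m-2)})\bigr).$$
In particular, the exponent $m-2$ in (\ref{hanoi}) cannot be lowered.

\head{Example 4.} (Convergence that cannot be uniform.) Let $\Lambda=\{P_1,P_2,P_3\}$ be as in Example 3 with $m=3$. By symmetry $\mu(\Lambda)$ is either $\{\Lambda\}$ or the partition into singletons, and Lemma 3 excludes the former. So Theorem 2 applies to $\Lambda$.

Add a source $a_0$ and a matrix $P_0$ in which every agent of the cluster listens to $a_0$. The agents can run the protocol for $\Lambda$ until $P_0$ appears, and then output $x_{a_0}(0)$. The disagreement decays exponentially, and every trajectory converges. But $\Lambda$ is $\cR(\{P_0\},\Lambda)$-connected, so $\mu(\cP)$ is not rooted, and no protocol converges uniformly.

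\medskip
Call a protocol \emph{linear} if each agent keeps a state vector of fixed finite dimension, initializes it linearly from its input, updates it linearly from its neighbors' states with coefficients that depend only on its current row, and outputs a fixed linear function of it.

\head{Corollary 1.} {\itshape For a cluster in case (ii) or (iii), no linear protocol has a worst-case disagreement that tends to zero.}

\head{Proof.} For a linear protocol, the difference of two outputs has the form $g^TA_wBx(0)$ with $A_w=A_{w_1}\cdots A_{w_t}$. Restrict the matrices to the reachable subspace and divide out the unobservable one. Each entry of the reduced $A_w$ is then a fixed linear combination of the numbers $g^TA_{uwv}Be_j$, where $u$ and $v$ range over a finite list of words.

If the worst-case disagreement tends to zero, all reduced products of some length therefore have norm below $1/2$. The decay is then exponential, which contradicts Theorem 1. $\Box$

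\medskip
Now let each $P\in\cP$ come with its own clustering $\cC(P)$. Let $\varepsilon^*(t)$ be the optimal worst-case disagreement at time $t$ inside the clusters of $\cC(P(t))$. Form a graph on $\cP\times V$. Join $(P,i)$ to $(P,j)$ if $i$ and $j$ share a cluster of $\cC(P)$, and join $(P,i)$ to $(Q,i)$ if $P\equiv_{\{i\}}Q$. For a component $\kappa$ of this graph, let $\varepsilon_\kappa$ be the optimal disagreement of the observers
$$\cO_\kappa=\{N_P(\{i\}):(P,i)\in\kappa\}.$$

\head{Corollary 2.} {\itshape For a finite set $\cP$ with positive diagonals,
$$\frac1{mn}\max_\kappa\varepsilon_\kappa(t)\le\varepsilon^*(t+1)\le\max_\kappa\varepsilon_\kappa(t).$$
Hence $\varepsilon^*$ also lies in one of the five regimes, up to the constants, and its regime can be determined in polynomial time.}

\head{Proof.} If $P(t+1)=P$, the view of $i$ at time $t+1$ consists of its row in $P$ and the view of $N_P(\{i\})$ at time $t$. The row determines the component $\kappa$ of $(P,i)$. So $i$ can copy the output of $N_P(\{i\})$ in a protocol for $\cO_\kappa$. This gives the upper bound.

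Conversely, take a protocol with worst-case disagreement $\eta$ at time $t+1$. For a given history of $t$ rounds, let $y(P,i)$ be the output of $i$ if the next matrix is $P$. This is a function of the view of $N_P(\{i\})$, and it changes by at most $\eta$ along each edge of the graph. Let each $O\in\cO_\kappa$ output $y(P,i)$ for one fixed $(P,i)\in\kappa$ with $N_P(\{i\})=O$. These outputs differ by at most $mn\eta$. $\Box$

\head{Proof of Theorem 1.} The partitions are nested, so exactly one of the five combinatorial conditions holds. Remark 2 gives the polynomial-time test.

If $\Pi_\ell$ is not rooted, one of its blocks has no common root, and $D(t)$ is at most the upper bound in row $\ell$ of Lemma 3. If $\Pi_\ell$ is rooted, every set without a common root meets two blocks, and $D(t)$ is at least the lower bound in that row. Lemma 2 now yields all the estimates, apart from the explicit constant in the upper bound of (ii).

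For that bound, choose a common root for each block of $\Pi_1$, and let $\rho(P)$ be the root chosen for the block of $P$. At a quiet position $s$, the view of an observer determines the block of $w_s$ and includes $v_s:=x_{\rho(w_s)}(0)$. At any other position, let $v_s$ be the initial value of the observer's first member. The observer outputs $(v_1+\dots+v_t)/t$. Two observers differ in fewer than $2n$ terms, so $\varepsilon(t)\le2n/t$ whenever $\Pi_1$ is rooted.

Finally, suppose that $\Pi_1$ is not rooted. The paths in row 1 of Lemma 3 pass through constant words only. The lower bound of Lemma 2 then uses a finite list of executions with constant switching, and this list does not depend on $t$. For any protocol, one of these executions has disagreement at least $1/(mn)$ for infinitely many $t$. $\Box$

\head{Proof of Theorem 2.} \emph{Sufficiency.} Use the random process from the proof of Lemma 3, with $\Gamma=\cP$. Since $\mu(\cP)$ is rooted, the members of any admissible family $\cF$ have a common vertex. Let $j(\cF)$ be the least one.

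An observer outputs the expectation of $x_{j(\cF)}(0)$, where $\cF$ is the final family of its run. This is a function of its view, by Step 2 and because $S_{t+1}\in\cF$. If $w$ is the word at time $t$, then the word at a time $t'\ge t$ is $uw$ for some $u$. Condition on the state reached after $u$, and apply (\ref{couple}) on $w$. For all observers $O,O'$ we obtain
$$|y_O(t)-y_{O'}(t')|\le\theta^{\lfloor t/L\rfloor}.$$
So the outputs converge to a common limit, uniformly and exponentially.

\emph{Necessity.} Fix the initial state, and let $f(P,u)$ be the limit when the history $u$ is followed by $P$ forever. Uniform convergence implies
\begin{equation}
\lim_{M\to\infty}f(P,Q^Mu)=f(Q,u),\label{cont}
\end{equation}
because the two executions agree for the first $M+|u|$ rounds.

We show by induction on the merges that $f(P,\cdot)$ depends only on the block of $P$ in $\mu(\cP)$. Suppose that the next merge uses $\Delta$ and $\Lambda$, and let $P\in\Delta$. If $v\sim_Sv'$ with $S=R_{P'}(O)$ and $P'\in\Delta$, then $P'^Nvu\sim_OP'^Nv'u$ for all $N$. Hence $f(P',vu)=f(P',v'u)$, and by the induction hypothesis the same holds for $P$. Lemma 1(e) now gives $f(P,Q^Mu)=f(P,Q'^Mu)$ for all $Q,Q'\in\Lambda$ and all $M$. By (\ref{cont}), $f(Q,u)=f(Q',u)$. This completes the induction.

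Suppose that a block has no common root, and take $u$ empty. The limit shared by its members is a function of $x(0)$. For each $j$, some observer never sees $x_j(0)$ under some member of the block. The function therefore depends on no coordinate. Yet it equals $0$ at the zero vector and $1$ at the all-ones vector, a contradiction. $\Box$

\section{Conclusions}

For arbitrary switching within a finite set of matrices with positive diagonals, we have characterized the networks in which some protocol achieves agreement inside each cluster. The optimal rate falls into five regimes, for fixed and for switching clusterings, and the regime can be found in polynomial time. For fixed clusterings we have also characterized uniform convergence.

Three questions remain. We have not characterized convergence without uniformity, which is the notion used in \cite{Sh}. Examples 2 and 4 show that its solvability condition lies strictly between those of Theorems 1 and 2. In cases (ii) and (iii) we bound the exponents but do not determine them in general. Finally, the protocol of Lemma 2 searches a graph of exponential size, and the cost of attaining each rate with limited memory and messages is open.

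\end{document}
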